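# Mixture-of-Experts Actor-Critic for Regime-Switching MDPs: Counterexamples and a Short Proof of a Corrected Tracking Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Shi [1] asserts that a mixture-of-experts actor-critic tracks a regime-aware benchmark with regret $\tilde O(\sqrt{T\log M}+S_T\log M+S_Tt_{\rm mix})$, up to approximation errors. Here $T$ is the horizon, $M$ the number of experts, $S_T$ the number of switches, and $t_{\rm mix}$ the mixing time. **That theorem is false, so it has no proof at full strength.** On a fixed two-state instance satisfying all its hypotheses, the algorithm has regret at least $(T-1)/8$, with no switches and no approximation error. The same family of instances rules out the claimed rate for every algorithm. We then prove a weaker, corrected theorem by telescoping one Poisson equation, with no critic-tracking, burn-in, or policy-gradient analysis. Its leading term $\tilde O(\sqrt{(S_T+1)T})$ is optimal up to a logarithmic factor. Like the original argument, it needs a calibration hypothesis on the gate losses. A slower variant needs none.

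## 1 Introduction

A controller for a networked system may face operating conditions that change without notice. One response is to keep several specialized policies and let a gate choose among them. Shi [1] studies this design in regime-switching Markov decision processes (RS-MDPs). The resulting algorithm, RA-MoE-AC, scores each expert by its squared temporal-difference (TD) residual.

This paper concerns the main guarantee for that algorithm, [1, Theorem 5], which we call *the claim*. The lower bounds and the stability theorem of [1] are not examined.

### 1.1 Why the Original Argument Breaks

Equation numbers in this list refer to [1].

- *Critics.* Lemma 2 says that each baseline tracks the average cost of its own expert. But the recursions (100)–(102) are identical for all experts.
- *Gate.* Substituting (148) into (147) gives order $\sqrt{T(S_T+1)\log(MT)}$, not the additive expression (149).
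- *Safety floor.* The linear term $Cp_{\min}T$ in (152) is dropped in (153).
- *Actors.* The estimates (177)–(178) concern parameter increments. They do not imply the cost bound (179).

Section 4 shows that the statement itself must change.

### 1.2 Main Contributions and Results

- **Impossibility results (Section 4).** One two-state model refutes the claim in three ways. The gate can have linear regret, every learner has worst-case regret $\Omega(\sqrt{(S_T+1)T})$, and an actor can stay far from the best policy in its class.
- **Corrected tracking bound (Theorem 4).** We correct the switching rate, restore the cost of the safety floor, calibrate against action values, and enlarge the policy-approximation term. Our examples show that a correction is needed in each place.
- **A short proof (Section 6).** We measure the learner's actions with the exact value function of the comparator expert's *current* policy. The regret then telescopes.
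- **A guarantee without calibration (Proposition 1).** A gate driven by realized costs has vanishing average regret when $S_T=o(T)$ and the policy-approximation error and safety floor vanish.

## 2 Related work

**Tracking experts.** The fixed-share gate is due to Herbster and Warmuth [2] and is also the gate analyzed in [1]. Lemma 3 is its standard analysis, in the second-order form used for Exp3.S [3]. Proposition 1 combines Exp3.S with batching, as in [4, 5]. Nakamura, Ito, and Ishii [6] avoid batching when counterfactual costs can be computed.

**Value-function arguments.** Our main identity is a form of the performance-difference lemma [7, 8]. Scoring the learner's states by a comparator's cost-to-go is the idea behind AggreVaTe [9]. Telescoping a slowly moving Poisson solution is classical in stochastic approximation [10], and bounding its span by the mixing time is standard [11]. The closest results on mixtures of policies are [12, 13], which weight experts by exact or estimated advantages without regime switches. We claim none of these tools as new. We do not know an earlier statement of Lemma 4.

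**Nonstationary lower bounds.** Concatenating hard stationary instances is a standard technique [14]. Gerogiannis, Huang, and Veeravalli [15] obtain square-root dependence on the number of changes in episodic MDPs. Theorem 2 is an elementary version that meets the hypotheses of [1].

**Limits of residuals and gradients.** Bellman residuals are known to be unreliable proxies for performance [16, 17]. A one-state example with an exact critic and a suboptimal stationary actor appears in [18, Proposition C.52]. Theorems 1 and 3 exhibit these phenomena within RA-MoE-AC.

## 3 Problem Formulation

### 3.1 Regime-Switching MDP and Performance Metric

We take the state and action spaces to be countable. Regime $z$ has kernel $P^{(z)}$ and cost $c^{(z)}(s,a)\in[0,c_{\max}]$. The hidden sequence $z_1,\dots,z_T$ is fixed in advance and has $K=S_T+1$ constant segments. Write $c_t=c^{(z_t)}(s_t,a_t)$.

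Let $J^{(z)}(\pi)$ be the average cost of a stationary policy $\pi$. Let $\pi^{*,(z)}$ attain its minimum $J^{*,(z)}$. The benchmark plays $\pi^{*,(z_t)}$ from the learner's initial state and has expected total cost $C_T^*$. The regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^Tc_t-C_T^*.$$

As in [1, Definition 2], every stationary policy in every regime mixes geometrically, with uniform constants. Fix an integer $t_{\rm mix}\ge1$ after which every such chain, from every state, is within total variation distance $1/4$ of stationarity.

### 3.2 Policy Class and the Original Algorithm

Expert $m$ has policies $\pi^{(m)}_\phi$, $\phi\in\Phi_m$. Its parameter at time $t$ is $\phi_m^{(t)}$ and its policy is $\pi_t^{(m)}$. Let $\pi^{{\rm ic},(z)}$ be the best policy for regime $z$ in the union of these families, and let it belong to expert $m^{\rm ic}(z)$. Put
$$u_t=m^{\rm ic}(z_t),\qquad \mathrm{Approx}_\pi=\max_z\big[J^{(z)}(\pi^{{\rm ic},(z)})-J^{*,(z)}\big].$$

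Each expert has a baseline $\bar c^{(m)}$ and a critic $\psi(s)^\top w_m$, with $\|\psi\|\le1$. Its residual and loss are
$$\delta_t^{(m)}=c_t-\bar c^{(m)}+(\psi(s_{t+1})-\psi(s_t))^\top w_m,\qquad \ell_t(m)=\min\{(\delta_t^{(m)})^2,C\}.$$
The claim concerns the full-information variant, which updates every expert [1, Remark 3 and (100)–(102)]:
$$\bar c^{(m)}\leftarrow(1-\rho_t)\bar c^{(m)}+\rho_tc_t,\qquad w_m\leftarrow w_m-\beta_t\delta_t^{(m)}\psi(s_t).\tag{1}$$
The actor increment is $-\alpha_t\delta_t^{(m)}\nabla_\phi\log\pi^{(m)}_\phi(a_t\mid s_t)$.

Two gates appear in [1]. Algorithm 1 there uses gradient descent on $\sum_mg_\theta(m\mid s_t)\ell_t(m)$. Appendix I there uses fixed share, recalled in (6) below. In both cases a designated safe expert is then given probability at least $p_{\min}$.

### 3.3 The Claim

**Assumption 1 (Bounded scores).** We have $\|\nabla_\phi\log\pi_\phi^{(m)}(a\mid s)\|\le G$, except at pairs $(s,a)$ whose probability is zero for all $\phi$. A parameter-free expert has score zero. A parametric gate also has bounded score.

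**Assumption 2 (Critic realizability).** For each regime and expert policy, the stationary matrix $\mathbb E[\psi\psi^\top]$ is at least $\lambda_{\min}I$, where $\lambda_{\min}>0$. The projected Bellman equation has a unique solution up to an additive constant.

**Claim ([1, Theorem 5]).** *Under these assumptions,*
$$\mathrm{Reg}(T)\le O\big(\kappa_1C\sqrt{T\log M}+\kappa_1CS_T\log M\big)+\tilde O(\sqrt T)+O(c_{\max}S_Tt_{\rm mix})+T(\mathrm{Approx}_\pi+\mathrm{Approx}_V).\tag{2}$$
*Consequently, average regret vanishes if $S_T=o(T)$ and both approximation terms vanish.*

The main text of [1] describes $\mathrm{Approx}_V$ as the critic's approximation bias. Formally, $\kappa_1\ge1$ and $\mathrm{Approx}_V\ge0$ come from a further assumption, [1, (162)]. With $\hat c_t(m)=\sum_a\pi_t^{(m)}(a\mid s_t)c^{(z_t)}(s_t,a)$, it requires, for all $t$ and all distributions $p$ over experts,
$$\mathbb E[\langle p,\hat c_t\rangle-\hat c_t(u_t)]\le\kappa_1\mathbb E[\langle p,\ell_t\rangle-\ell_t(u_t)]+\mathrm{Approx}_V.\tag{3}$$
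Our counterexamples have $\mathrm{Approx}_V=0$ in both senses.

## 4 Impossibility Results: Three Counterexamples

For $0<\Delta\le1/2$, let $\mathcal E_\Delta$ be the following RS-MDP. States, actions, and regimes lie in $\{-1,+1\}$, and
$$c(s,a)=\frac{1+s}{2},\qquad s_{t+1}=a_ty_t,\qquad \psi(s)=s.$$
The $y_t$ are independent random signs with $\mathbb Ey_t=\Delta z_t$.

**Lemma 1 (The hypotheses hold).** *The model $\mathcal E_\Delta$ mixes uniformly, with $t_{\rm mix}=2$. State-independent experts satisfy Assumption 2 with $\lambda_{\min}=1$, and the critic class represents their differential values exactly. If all experts start with the same critic and baseline, their losses coincide and (3) holds with $\kappa_1=1$ and $\mathrm{Approx}_V=0$. Every learner satisfies*
$$\mathrm{Reg}(T)=\Delta\sum_{t=1}^{T-1}\Pr(a_t=z_t).\tag{4}$$

See Appendix A for the proof. By the *constant experts* we mean the two parameter-free experts $m=\pm1$, where expert $m$ always plays $m$. They have $\mathrm{Approx}_\pi=0$.

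### 4.1 Impossibility I: The Gate Can Have Linear Regret

**Theorem 1 (Linear regret without switching).** *Run full-information RA-MoE-AC on $\mathcal E_{1/2}$ with the constant experts and a common initial critic and baseline. Take either gate, any step sizes, and any safety floor. For every $T$, one of the two constant regime sequences gives*
$$\mathrm{Reg}(T)\ge(T-1)/8.$$

Here the right side of (2) is $\tilde O(\sqrt T)$. Both assertions of the claim therefore fail, even if the hidden constants may depend on the instance. Appendix B gives the complete proof and shows that the failure persists when only the sampled expert is updated.

*Proof sketch.* The two losses are always equal, so the gate learns nothing about the regime. Each action is wrong in one of the regimes. □

### 4.2 Impossibility II: No Learner Attains the Additive Rate

**Theorem 2 (Square-root cost of switching).** *Let $T=KL\ge2$ with $K,L$ positive integers, and let $\Delta=1/(2\sqrt L)$. For every learner on $\mathcal E_\Delta$, some regime sequence with at most $K$ segments, each of length at least $L$, gives*
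$$\mathrm{Reg}(T)\ge\sqrt{KT}/16.$$

For $K=L=\sqrt T$ this is $T^{3/4}/16$. With the constant experts, (2) promises $\tilde O(\sqrt T)$, and all constants in the hypotheses are independent of $T$. Changing the algorithm therefore cannot rescue the rate. See Appendix C for the complete proof.

*Proof sketch.* Draw a fresh regime every $L$ steps. Fewer than $L$ samples cannot determine its sign with error probability below $1/4$. □

### 4.3 Impossibility III: The Actor Can Miss Its Best Policy

**Theorem 3 (A stalled actor).** *Restrict $\mathcal E_{1/2}$ to the regime $+1$ and take $M=1$. For each $D\ge2$ there is a state-independent family with $\Phi=[0,D]$ and $G=1$ such that every initial parameter in $[0,1]$ gives*
$$\mathrm{Reg}(T)=\frac{T-1}{4},\qquad\text{while}\qquad \mathrm{Approx}_\pi=\frac{e^{3/2-D}}{4}.$$

Thus the term $T\,\mathrm{Approx}_\pi$ is too small even when there is no gate. See Appendix D for the complete proof.

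*Proof sketch.* Bounded scores allow a plateau, and the actor does not move on it. □

## 5 Algorithm Design: Fixed Share with Safety Projection

We keep the gate analyzed in [1, Appendix I]. As there, its tuning uses $T$ and $S_T$. Set
$$\sigma=\frac K{T+K},\qquad \Lambda=K\log\frac{2eMT}{K}.\tag{5}$$

**Algorithm 1.** Start with $g_1$ uniform. At each time $t$:

1. If the safe coordinate of $g_t$ is below $p_{\min}\in[0,1)$, raise it to $p_{\min}$ and rescale the others proportionally. Call the resulting distribution $\tilde g_t$.
2. Draw $m_t\sim\tilde g_t$ and play $a_t\sim\pi_t^{(m_t)}(\cdot\mid s_t)$.
3. Compute losses $\ell_t(m)\in[0,C]$, and update the actors and critics.
4. Set
$$g_{t+1}(m)=(1-\sigma)\frac{g_t(m)e^{-\eta\ell_t(m)}}{W_t}+\frac\sigma M,\qquad W_t=\langle g_t,e^{-\eta\ell_t}\rangle.\tag{6}$$

Step 3 may use the rules of Section 3.2 or any others satisfying the assumptions below. Step 1 ensures
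$$\mathrm{TV}(\tilde g_t,g_t)\le p_{\min},\qquad \tilde g_t\ge(1-p_{\min})g_t.\tag{7}$$

## 6 Theoretical Analysis

### 6.1 Preliminaries: Regularity, Mixing, and Calibration

Assumption 2 is not needed in this section.

**Assumption 3 (Bounded parameters and steps).** Each $\Phi_m$ is convex with diameter at most $D$. The iterates stay in $\Phi_m$ and satisfy $\|\phi_m^{(t+1)}-\phi_m^{(t)}\|\le\nu/\sqrt t$.

Apart from convexity, these conditions are already used in [1, Remark 1 and Appendices H.4 and K.4]. For example, take $\alpha_t=\alpha/\sqrt t$, project the actors onto compact convex sets, and keep $\|w_m\|\le w_{\max}$ and $\bar c^{(m)}\in[0,c_{\max}]$. Then $\nu=\alpha G(c_{\max}+2w_{\max})$ works.

Integrating the score along a segment gives
$$\pi^{(m)}_{\phi'}(a\mid s)\le e^{G\|\phi-\phi'\|}\pi^{(m)}_\phi(a\mid s).\tag{8}$$
Hence the two action distributions have total variation distance at most $1-e^{-G\|\phi-\phi'\|}\le G\|\phi-\phi'\|$.

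Write $\operatorname{sp}f=\sup f-\inf f$ and $f(s,\pi)=\sum_a\pi(a\mid s)f(s,a)$. Fix a reference state $s^\circ$, and put
$$B=3c_{\max}t_{\rm mix}.$$

**Lemma 2 (Poisson equation).** *Fix a regime. Let a stationary policy $\pi$ have kernel $P_\pi$ and stationary law $\mu_\pi$. For bounded $f$,*
$$\|P_\pi^nf-\mu_\pi f\|_\infty\le\operatorname{sp}(P_\pi^nf)\le2^{-\lfloor n/t_{\rm mix}\rfloor}\operatorname{sp}f.\tag{9}$$
*There is a function $h_\pi$ with $h_\pi(s^\circ)=0$ such that $Q_\pi=c+Ph_\pi$ satisfies*
$$Q_\pi(s,\pi)=J(\pi)+h_\pi(s),\qquad \operatorname{sp}h_\pi\le B,\qquad\operatorname{sp}Q_\pi\le B.\tag{10}$$
*If $\mathrm{TV}(\pi(\cdot\mid s),\pi'(\cdot\mid s))\le d$ for all $s$, then $\|h_\pi-h_{\pi'}\|_\infty\le4t_{\rm mix}Bd$.*

See Appendix E for the proof.

Let $J_t,h_t,Q_t$ be these objects for regime $z_t$ and the comparator's current policy $\pi_t^{(u_t)}$. They are used only in the analysis. Define $q_t(m)=Q_t(s_t,\pi_t^{(m)})$.

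**Assumption 4 (Calibration to action values).** For every $t$,
$$\mathbb E[\langle g_t,q_t\rangle-q_t(u_t)]\le\kappa_1\mathbb E[\langle g_t,\ell_t\rangle-\ell_t(u_t)]+\mathrm{Approx}_V.$$

From now on, $\kappa_1$ and $\mathrm{Approx}_V$ refer to this inequality. If transitions do not depend on the action, it is exactly (3) at $p=g_t$. In general it also accounts for an action's effect on later costs, which (3) omits.

This is a real restriction on the losses. In the example of Theorem 1, squared TD residuals do not satisfy it with a small $\mathrm{Approx}_V$.

### 6.2 Main Results: Corrected Tracking Bounds

**Lemma 3 (Gate regret).** *Run (5)–(6) for $N\le T$ rounds on nonnegative losses. For every expert sequence $(u_t)$ with fewer than $K$ changes,*
$$\sum_{t=1}^N\big(\langle g_t,\ell_t\rangle-\ell_t(u_t)\big)\le\frac\Lambda\eta+\frac\eta2\sum_{t=1}^N\langle g_t,\ell_t^2\rangle.$$

The proof follows the weight of the comparator through time. See Appendix F.

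Theorem 3 shows that an actor need not improve. We therefore use the worst policy in the comparator's family:
$$\mathrm{Gap}_\pi=\max_z\ \sup_{\phi\in\Phi_{m^{\rm ic}(z)}}\big[J^{(z)}(\pi_\phi^{(m^{\rm ic}(z))})-J^{*,(z)}\big].$$
For parameter-free experts, $\mathrm{Gap}_\pi=\mathrm{Approx}_\pi$. In general the two vanish together.

**Lemma 4 (One good policy controls its family).** *Under Assumptions 1 and 3, put $R=e^{GD}$ and $\gamma=1/(1+t_{\rm mix}\log_2R)$. Then*
$$\mathrm{Gap}_\pi\le4RB\,(\mathrm{Approx}_\pi/B)^\gamma.$$

This lemma replaces the policy-gradient analysis. Its constants are poor when $GD$ is large, and we do not claim that the exponent is optimal. See Appendix G for the complete proof.

*Proof sketch.* Changing the parameter multiplies the probability of an $N$-step path by at most $R^N$. Apply this to the nonnegative optimal advantage, and balance the result against the mixing error after $N$ steps. □

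**Theorem 4 (Corrected tracking regret).** *Under Assumptions 1, 3, and 4, Algorithm 1 with $\eta=C^{-1}\sqrt{2\Lambda/T}$ satisfies*
$$\mathrm{Reg}(T)\le\kappa_1C\sqrt{2\Lambda T}+8t_{\rm mix}BG\nu\sqrt T+3B(S_T+1)+T\big(\mathrm{Gap}_\pi+\mathrm{Approx}_V+Bp_{\min}\big).\tag{11}$$
*In particular, suppose that $S_T=o(T)$ and $\mathrm{Approx}_\pi+\mathrm{Approx}_V+p_{\min}=o(1)$, with the other constants fixed. Then $\mathrm{Reg}(T)\le o(T)$.*

The first three terms pay for the gate, the actors' movement, and the segment endpoints. No minimum segment length or timescale separation is required. See Appendix H for the complete proof.

*Proof sketch.* Equation (10) gives the exact identity
$$\mathbb Ec_t=\mathbb E\big[J_t+\langle\tilde g_t,q_t\rangle-q_t(u_t)+h_t(s_t)-h_t(s_{t+1})\big].\tag{12}$$
The first term is within $\mathrm{Gap}_\pi$ of optimal. Calibration and Lemma 3 bound the middle difference. The last difference telescopes up to the drift of $h_t$. □

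**Remark 1 (Sharpness).** On $\mathcal E_\Delta$ with the constant experts, use the observable losses $\ell_t(m)=(1+ma_ts_{t+1})/2$. Both $q_t(m)$ and the conditional mean of $\ell_t(m)$ equal $m\Delta z_t/2$ plus a term independent of $m$. So Assumption 4 holds with $\kappa_1=C=1$ and $\mathrm{Approx}_V=0$. For $p_{\min}=0$, (11) becomes $\sqrt{2\Lambda T}+18K$, which matches Theorem 2 up to a logarithmic factor.

The floor term is also necessary. If the safe expert plays the wrong action throughout, (4) gives $\mathrm{Reg}(T)\ge\Delta p_{\min}(T-1)$.

**Remark 2 (When an additive rate holds).** Take $\eta=1/C$, and write $X=\sum_t\langle g_t,\ell_t\rangle$ and $Y=\sum_t\ell_t(u_t)$. Lemma 3 gives $X-Y\le C\Lambda+X/2$, so $X-Y\le2C\Lambda+Y$. The first term of (11) can then be replaced by $\kappa_1(2C\Lambda+\mathbb EY)$. This recovers the switching rate in (2), up to logarithms, whenever the comparator's total loss satisfies $\mathbb EY=\tilde O(\sqrt T+S_T)$.

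Calibration can be removed by changing the feedback. The *block variant* keeps the actors at their initial parameters and runs the gate once per block of $b\le T$ steps. In block $j$ it draws $m_j\sim\tilde g_j$, follows that expert throughout, and observes the total cost $X_j$. It then feeds (6) the losses
$$\ell_j(m)=\mathbf 1\{m=m_j\}\,X_j/\tilde g_j(m).$$

**Proposition 1 (Tracking without calibration).** *Let $p_{\min}\le1/2$, $N=\lfloor T/b\rfloor$, and $\eta=(bc_{\max})^{-1}\sqrt{\Lambda/(MN)}$. Under uniform mixing alone, the block variant satisfies*
$$\mathrm{Reg}(T)\le2c_{\max}\sqrt{Mb\Lambda T}+\frac{BT}b+(bc_{\max}+B)K+T(\mathrm{Gap}_\pi+c_{\max}p_{\min}).$$

For $\Lambda\le T$ and $b=\lceil(T/\Lambda)^{1/3}\rceil$, the first three terms are $O(\Lambda^{1/3}T^{2/3})$, with $M$, $c_{\max}$, and $t_{\rm mix}$ fixed. Together with Lemma 4, this gives the last assertion of Theorem 4 for the block variant, without Assumption 4 and without critics. See Appendix I for the proof.

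## 7 Conclusion

The main tracking theorem of [1] fails for its own algorithm, and its rate fails for every algorithm. A corrected bound with a nearly optimal switching rate follows from the Poisson identity (12) and the fixed-share inequality. It requires gate losses that reflect action values, which squared TD residuals need not do. Realized block costs remove that requirement at a slower rate.

## A Proof of Lemma 1

**Mixing.** Every transition probability is at least $1/4$. Each policy's kernel therefore contracts total variation by a factor $1/2$.

**Critics.** We have $\psi^2=1$. Under a state-independent policy, the stationary states are i.i.d. with some mean $x$, where $|x|\le1/2$. Thus $J=(1+x)/2$, and the differential value is $s/2$ up to a constant. The projected Bellman equation is
$$0=\mathbb E\big[s\big(c(s,a)-J+w(s'-s)\big)\big]=(1-x^2)(1/2-w).$$
Its unique solution $w=1/2$ is exact.

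**Calibration.** By induction in (1), critics and baselines that start equal remain equal. So $\ell_t(m)$ does not depend on $m$. Neither does $\hat c_t(m)=(1+s_t)/2$. Both expectations in (3) are therefore zero.

**Regret.** Every learner has $\mathbb Ec_{t+1}=(1-\Delta)/2+\Delta\Pr(a_t=z_t)$. The benchmark therefore plays $-z_t$. The first costs agree, and summing the remaining differences gives (4). □

## B Proof of Theorem 1

By Lemma 1, $\ell_t(+1)=\ell_t(-1)$. The gradient gate differentiates a function that is constant in $\theta$. In the fixed-share gate, the exponential factors cancel. In both cases, after the safety projection, the action law at time $t$ is a nonrandom function $p_t(\cdot\mid s_t)$ that does not depend on the regime.

For $t\ge2$, each state has probability at least $1/4$ in either regime. Hence
$$\Pr\nolimits_{z=+1}(a_t=+1)+\Pr\nolimits_{z=-1}(a_t=-1)\ge\frac14\sum_s\big[p_t(+1\mid s)+p_t(-1\mid s)\big]=\frac12.$$
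For $t=1$ the left side equals $1$. By (4), the two regrets sum to at least $(T-1)/4$. □

**Experts with full support.** Let each expert play the other action with probability $1/T$, where $T\ge2$. The proof is unchanged, and $\mathrm{Approx}_\pi=1/(2T)$.

**Updating only the sampled expert.** Use the constant experts, the fixed-share gate, a uniform initial state, initial baselines $1/2$, and arbitrary initial critic weights. Consider the substitution
$$(z,y_t,s_t,c_t,\bar c^{(m)},\delta_t^{(m)})\mapsto(-z,-y_t,-s_t,1-c_t,1-\bar c^{(m)},-\delta_t^{(m)}).$$
It maps a run in one regime to a run in the other, preserving critic weights, losses, gates, and actions. This holds whether (1) updates all experts or only the sampled one, and with either sign of the critic step. So the actions have the same law in both regimes. By (4), the two regrets sum to $(T-1)/2$.

## C Proof of Theorem 2

Draw an independent uniform regime for each block of $L$ steps. The action $a_t$ is a function of $s_1$, the learner's random bits, and $y_1,\dots,y_{t-1}$. Only the $n<L$ signs already seen in the current block carry information about $z_t$.

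Let $p_+$ and $p_-$ be the laws of those signs in the two regimes. Their affinity is $H=\sum\sqrt{p_+p_-}=(1-\Delta^2)^{n/2}$. By Cauchy–Schwarz,
$$\mathrm{TV}(p_+,p_-)=\tfrac12\sum|\sqrt{p_+}-\sqrt{p_-}|(\sqrt{p_+}+\sqrt{p_-})\le\sqrt{1-H^2}\le\sqrt{n\Delta^2}\le\tfrac12.$$
Thus $\Pr(a_t=z_t)\ge(1-\mathrm{TV}(p_+,p_-))/2\ge1/4$. By (4), the regret averaged over regime sequences is at least
$$\Delta(T-1)/4\ge\Delta T/8=\sqrt{KT}/16.$$
Some sequence attains this value. □

Knowing $S_T$ does not help. Give each regime two labels, one for odd blocks and one for even blocks. Every sequence then has exactly $K-1$ switches.

## D Proof of Theorem 3

Define $v$ by $v(0)=0$ and $v'(\phi)=\min\{1,(\phi-1)^+\}$. Set $\pi_\phi(+1\mid s)=f(\phi)=\frac12e^{-v(\phi)}$. The two scores are $-v'$ and $v'f/(1-f)$, both at most $1$ in absolute value.

Both scores vanish on $[0,1]$. An actor started there never moves and plays uniformly, so (4) gives regret $(T-1)/4$.

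The best parameter is $D$, where $v(D)=D-3/2$. Its average-cost gap is $f(D)/2=e^{3/2-D}/4$. □

## E Proof of Lemma 2

Any two rows of $P_\pi^{t_{\rm mix}}$ have total variation distance at most $1/2$, so this kernel halves spans. No kernel increases spans. Also, $\mu_\pi f$ is an average of the values of $P^n_\pi f$. This proves (9). The factors in (9) sum over $n\ge0$ to $2t_{\rm mix}$.

Let $c_\pi=c(\cdot,\pi)$. The series $\sum_{n\ge0}(P_\pi^nc_\pi-J(\pi))$ converges uniformly. It has span at most $2c_{\max}t_{\rm mix}$ and solves $c_\pi+P_\pi h=J(\pi)+h$. Subtract its value at $s^\circ$ to obtain $h_\pi$. Then $\operatorname{sp}Q_\pi\le c_{\max}+2c_{\max}t_{\rm mix}\le B$, proving (10).

Finally, put $e=h_{\pi'}-h_\pi$ and $r=Q_\pi(\cdot,\pi')-Q_\pi(\cdot,\pi)$, so that $\|r\|_\infty\le Bd$. Subtracting the two Poisson equations gives
$$e=r+P_{\pi'}e+J(\pi)-J(\pi').$$
Iterating and applying (9) yields $\operatorname{sp}e\le2t_{\rm mix}\operatorname{sp}r\le4t_{\rm mix}Bd$. Since $e(s^\circ)=0$, this also bounds $\|e\|_\infty$. □

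## F Proof of Lemma 3

Set $u_{N+1}=u_N$. The number $g_t(u_t)e^{-\eta\ell_t(u_t)}/W_t$ is at most $1$. Hence (6) gives
$$g_{t+1}(u_{t+1})\ge\frac{g_t(u_t)e^{-\eta\ell_t(u_t)}}{W_t}\times\begin{cases}1-\sigma,&u_{t+1}=u_t,\\ \sigma/M,&u_{t+1}\ne u_t.\end{cases}$$
Multiply these inequalities and use $g_1(u_1)\ge\sigma/M$ to obtain
$$1\ge(\sigma/M)^K(1-\sigma)^T\prod_{t=1}^N\frac{e^{-\eta\ell_t(u_t)}}{W_t}.$$
The prefactor is at least $e^{-\Lambda}$, because $\sigma\ge K/(2T)$ and $(1-\sigma)^T=(1+K/T)^{-T}\ge e^{-K}$.

Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
$$\log W_t\le W_t-1\le-\eta\langle g_t,\ell_t\rangle+\tfrac12\eta^2\langle g_t,\ell_t^2\rangle.$$
Take logarithms in the product inequality, substitute this bound, and divide by $\eta$. □

## G Proof of Lemma 4

Fix a regime, with optimal average cost $J^*$.

**Step 1: A nonnegative advantage.** For $0<\lambda<1$, let $V^\pi=\sum_{n\ge0}\lambda^nP_\pi^nc_\pi$. Let $V=\inf_\pi V^\pi$, taken pointwise over stationary policies. Then
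$$V(s)=\inf_a(c+\lambda PV)(s,a).$$
Indeed, the operator on the right is a monotone contraction on bounded functions. Its fixed point lies below every $V^\pi$, and an $\varepsilon$-greedy policy comes within $\varepsilon/(1-\lambda)$ of it.

By (9), both $\operatorname{sp}V^\pi$ and $\|V^\pi-J(\pi)/(1-\lambda)\|_\infty$ are at most $2c_{\max}t_{\rm mix}$. Taking infima gives the same bounds for $V$ and $J^*$. Therefore
$$A(s,a)=(c+\lambda PV)(s,a)-V(s)\in[0,B].$$
For every stationary $\pi$,
$$\mu_\pi A(\cdot,\pi)=J(\pi)-(1-\lambda)\mu_\pi V\longrightarrow J(\pi)-J^*\quad\text{as }\lambda\uparrow1.$$

**Step 2: Change of policy.** Let $\pi=\pi^{{\rm ic},(z)}$, and let $\pi'$ belong to the same family. By (8), $\pi'\le R\pi$, and so $P_{\pi'}\le RP_\pi$ entrywise. Let $N=nt_{\rm mix}$ for an integer $n\ge0$. Using (9), then $A\ge0$ and $\mu_\pi P_\pi=\mu_\pi$,
$$\mu_{\pi'}A(\cdot,\pi')\le\mu_\pi P_{\pi'}^NA(\cdot,\pi')+B2^{-n}\le R^{N+1}\mu_\pi A(\cdot,\pi)+B2^{-n}.$$
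Let $\lambda\uparrow1$ and put $x=\mathrm{Approx}_\pi/B\le1$. We obtain
$$J(\pi')-J^*\le B(R^{N+1}x+2^{-n}).$$

**Step 3: Choice of $n$.** If $x=0$, let $n\to\infty$. Otherwise take $n=\lfloor\gamma\log_2(1/x)\rfloor$. Since $2^nR^N=2^{n/\gamma}\le1/x$, we have $R^Nx\le2^{-n}\le2x^\gamma$. The gap is thus at most $2(R+1)Bx^\gamma\le4RBx^\gamma$. □

## H Proof of Theorem 4

**Step 1: The identity.** Let $\mathcal F_t$ be the history just before $m_t$ is drawn. It determines $s_t$, $\tilde g_t$, $h_t$, and $q_t$. By the definition of $Q_t$ and by (10),
$$\mathbb E[c_t+h_t(s_{t+1})\mid\mathcal F_t]=\langle\tilde g_t,q_t\rangle,\qquad q_t(u_t)=J_t+h_t(s_t).$$
Subtracting and taking expectations proves (12).

**Step 2: The gate.** By (7) and (10), $\langle\tilde g_t-g_t,q_t\rangle\le Bp_{\min}$. On every sample path, Lemma 3 bounds the loss regret by $\Lambda/\eta+\eta C^2T/2=C\sqrt{2\Lambda T}$. Assumption 4 therefore gives
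$$\sum_t\mathbb E[\langle\tilde g_t,q_t\rangle-q_t(u_t)]\le\kappa_1C\sqrt{2\Lambda T}+T(\mathrm{Approx}_V+Bp_{\min}).$$

**Step 3: Telescoping.** On a segment $\{i,\dots,j\}$,
$$\sum_{t=i}^j\big[h_t(s_t)-h_t(s_{t+1})\big]=h_i(s_i)-h_j(s_{j+1})+\sum_{t=i}^{j-1}(h_{t+1}-h_t)(s_{t+1}).$$
The endpoints contribute at most $2B$. Within the segment, $z_t$ and $u_t$ are fixed. Assumption 3, (8), and Lemma 2 then give $\|h_{t+1}-h_t\|_\infty\le4t_{\rm mix}BG\nu/\sqrt t$. The total over all segments is at most
$$2BK+8t_{\rm mix}BG\nu\sqrt T.$$

**Step 4: The benchmark.** On each segment the benchmark follows one stationary policy. Telescoping that policy's equation (10) gives
$$C_T^*\ge\sum_tJ^{*,(z_t)}-BK.\tag{13}$$

Now sum (12), use $J_t\le J^{*,(z_t)}+\mathrm{Gap}_\pi$ together with Steps 2 and 3, and subtract (13). This proves (11).

For the last assertion, $K=o(T)$ implies $\Lambda/T=(K/T)\log(2eMT/K)\to0$. Lemma 4 gives $\mathrm{Gap}_\pi\to0$. □

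## I Proof of Proposition 1

Write $\mathbb E_j$ for expectation given the history before block $j$, and put $x_j(m)=\mathbb E_j[X_j\mid m_j=m]$. Using (7) and $0\le X_j\le bc_{\max}$,
$$\mathbb E_j\ell_j(m)=x_j(m),\qquad \mathbb E_j\langle g_j,\ell_j^2\rangle\le2M(bc_{\max})^2,\qquad \mathbb E_jX_j\le\langle g_j,x_j\rangle+bc_{\max}p_{\min}.$$

Let $\bar u_j$ be the comparator expert at the first step of block $j$. This deterministic sequence has fewer than $K$ changes. Taking expectations in Lemma 3 and substituting $\eta$ gives
$$\sum_{j=1}^N\mathbb EX_j\le\sum_{j=1}^N\mathbb Ex_j(\bar u_j)+2bc_{\max}\sqrt{MN\Lambda}+c_{\max}p_{\min}T.$$

If block $j$ lies in a single regime $z$, telescoping (10) gives $x_j(\bar u_j)\le b(J^{*,(z)}+\mathrm{Gap}_\pi)+B$. At most $K-1$ blocks contain a switch, and each has $x_j(\bar u_j)\le bc_{\max}$. The final incomplete block, played arbitrarily, costs at most $bc_{\max}$.

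Add these bounds, use $N\le T/b$, and subtract (13). □
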